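# Active Search with a Fovea: The Cost of Switching on Large Displays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaidhiyan and Sundaresan showed that switching costs do not affect the growth rate of the optimal cost of active sequential hypothesis testing when the hypotheses are fixed. We study visual search, their motivating example, as the display grows. A target is placed uniformly on a $d$-dimensional grid. Each fixation yields independent observations of all locations, with information that is nonincreasing in the distance from the gaze. Eye movements have a concave cost. Under a moment condition, we determine the optimal expected cost for every such model, up to constant factors and the cost of one movement across the display. Suppose further that information decays as distance to the power $-\gamma<0$ and movement cost grows as distance to the power $\beta$, with $\beta\le\gamma\le d$ and $\beta<d$. For vanishing error probability we then find the exact asymptotics: a search term plus a confirmation term. Switching costs multiply the search term by $d/(d-\beta)$. In the plane, with $1\le\gamma\le2$, a cost proportional to distance therefore doubles the search term, however small the constant of proportionality.

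## I. Introduction

In active sequential hypothesis testing (ASHT), a decision maker chooses which experiment to run next, when to stop, and what to declare. Visual search is a standard example. The hypotheses are the possible positions of a target, an experiment is a point of fixation, and a change of experiment requires an eye movement (a saccade).

Chernoff [2] found the growth rate of the optimal delay as the error probability $\alpha$ tends to zero. Motivated by saccades, Vaidhiyan and Sundaresan [1] added a cost for switching. They showed that a sluggish version of Chernoff's policy approaches the same growth rate. In that limit, however, almost all the time is spent confirming a target that has already been found. The limit does not say how long it takes to find the target, or how saccade costs affect that time.

In this paper we let the display grow. We use the foveated observation model of Najemnik and Geisler [3], with general noise and with the total cost of [1]. The observer sees the whole display at once, but sees it best near the point of fixation.

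Later work on switching costs includes composite hypotheses [4] and anomaly search with a bounded expected number of switches [5]. These papers keep the number of alternatives fixed, as does the recent second-order theory without switching costs [6]. Naghshvar and Javidi [7] and Kaspi et al. [8] allow many hypotheses but do not charge for switching. Gupta et al. [9] give polylogarithmic approximations for identification with travel costs and noiseless observations. Chakraborty et al. [10] give routing algorithms for an imperfect sensor. For foveated search itself, [3] simulates a one-step lookahead policy, and Ahmad and Yu [11] solve small instances numerically. We know of no earlier determination of the optimal cost on large displays.

*Our contribution.* We work under Assumptions (I)–(III) below.

- Theorem 3 gives the optimal cost for every visibility map and saccade cost, up to constant factors and the cost of one saccade across the display.
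- Theorem 4 gives the exact leading term for the power laws described in the abstract, however fast $\alpha$ vanishes. In that range the conclusion of [1] extends to the search term if and only if $\beta=0$. Otherwise the search term grows by the factor $d/(d-\beta)$, even though asymptotically optimal policies spend a vanishing fraction of their cost on saccades.
- Proposition 6, a separate and short result, proves the conjecture on Chernoff's *Procedure A* made in [1].

Several of our tools are old. Screening followed by confirmation goes back at least to Posner [12]. The sum of a search term and a confirmation term is familiar from Burnashev [13]. Our bound on tour lengths is a version of Few's [14], and truncated second moments of likelihood ratios are standard in sparse detection [15]. The main new step is Proposition 1, which bounds the cost of any adaptive searcher by that of a blind scan.

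## II. The Visual Search Abstraction

### A. The Model

*1) The model description.* The display is $\Lambda=\{1,\dots,n\}^d$, with $n\ge2$ and $M=n^d$ locations. Distances are Euclidean. The target is at $H\in\Lambda$, and an action is a fixation point $a\in\Lambda$.

An observation has one coordinate for each location. Given the past, the action $a$, and $H=x$, the coordinates are independent. Coordinate $y$ has law $f^1_{|y-a|}$ if $y=x$, and law $f^0_{|y-a|}$ otherwise. The laws $f_u^0$ and $f_u^1$ are mutually absolutely continuous. The *visibility map* is
$$h(u)=D(f^1_u\Vert f^0_u),\qquad h_0=h(0).$$

A policy chooses fixations $A_1,A_2,\dots$ causally, possibly at random. It stops after $\tau\ge1$ observations and declares $\hat H$. Let $P_x$ be the law under $H=x$, and let $P=M^{-1}\sum_xP_x$ be the law with $H$ uniform. The class $\Pi(\alpha)$ consists of the policies that stop almost surely and satisfy $P_x(\hat H\ne x)\le\alpha$ for every $x$.

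We also use an auxiliary law $P_0$, under which there is no target. Let $L_x(m)$ be the likelihood ratio of $P_x$ to $P_0$ after $m$ observations. It involves only coordinate $x$ of the observations. The *information* given to $x$ is
$$I_x(m)=\sum_{s\le m}h(|x-A_s|).$$

*2) Assumptions.* Write $Z_u=\log(df_u^1/df_u^0)$.

- **(I)** There is $V\ge1$ such that, for all $u$, $\int Z_u^2\,df_u^1\le Vh(u)$ and $D(f_u^0\Vert f_u^1)\le Vh(u)$.
- **(II)** The map $h$ is nonincreasing, and $h_0>0$.
- **(III)** A saccade of length $u$ costs $g(u)$, where $g$ is concave and nondecreasing with $g(0)=0$. A jump at $0$ is allowed.

Assumption (I) holds for Gaussian shifts, with $V=2+h_0$. It also holds for Poisson or Bernoulli observations whose parameters stay in a compact subset of the open parameter space. By (III), $g$ is subadditive, and $g(\lambda u)\le\lambda g(u)$ for $\lambda\ge1$.

*3) Switching cost and total cost.* The first $m$ fixations cost
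$$C(m)=m+\sum_{s<m}g(|A_{s+1}-A_s|).$$
We study
$$T^*(n,\alpha)=\inf_{\pi\in\Pi(\alpha)}E[C(\tau)].$$

*4) Asymptotics.* The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $V$. In Theorem 4 and its proof the model is fixed, and the constants may depend on it.

For an integer $1\le\rho\le n$, cut $\{1,\dots,n\}$ into intervals with lengths in $[\rho,2\rho)$. Products of these intervals are called *$\rho$-blocks*. With $o=(1,\dots,1)$, put
$$S(r)=\Big(\frac nr\Big)^d(1+g(r)),\qquad \Omega(r)=\sum_{y\in\Lambda}h\big(\max\{|y-o|,\,r-1\}\big).$$
Up to constants, $S(r)$ is the cost of visiting every $r$-block. The quantity $\Omega(r)$ is the total information in one fixation when visibility is capped at its value at distance $r-1$. Note that $g(n)\le S(r)$ for $1\le r\le n$, and that $S(r)\asymp S(r')$ when $r\asymp r'$.

### B. Results on the Model

*1) The converse: reduction to a blind scan.* Fix a deterministic sequence $\mathbf a$ of fixations. The *exposure* of a block $B$ after $m$ fixations is
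$$\sum_{s\le m}\max_{x\in B}h(|x-a_s|).$$
Let $\theta_B(\mathbf a)$ be the cost $C(m)$ at the first $m$ for which the exposure exceeds a level $J$, and $\infty$ if there is no such $m$. Summing over $\rho$-blocks, define
$$W(\rho,J,t)=\min_{\mathbf a}\sum_B\frac{|B|}{M}\min\{\theta_B(\mathbf a),t\}.$$
This quantity involves no observations.

**Proposition 1.** *Let $0<J<\ell$ and $t>0$. For a policy in $\Pi(\alpha)$, let $\sigma=\inf\{m:L_H(m)>e^\ell\}$. Then*
$$E[C(\sigma\wedge\tau)]\ge W(\rho,J,t)-t\varepsilon,$$
*where*
$$\varepsilon=\alpha+\frac{e^\ell}{M}+\Big(\frac{2e^\ell}{\rho^d}\Big)^{1/2}+\frac{VJ}{(\ell-J)^2}.$$

See Appendix B. Informally, until the target has received about $d\log\rho$ nats, the observations do not reveal which $\rho$-block contains it.

*2) Achievability: scan and check.* We describe one pass of the policy.

> **Policy *Scan and Check*.** Fix a finite sequence of fixations of cost $t$, called the *scan*, and cut it into $k$ segments. Fix an integer $1\le r\le n$ and positive numbers $\ell,\delta,b,c$, with $\ell\ge d\log r$.
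>
> - A location is *due* at the end of the first segment by which the scan has given it information at least $(1+\delta)\ell$.
> - After each segment, the *candidates* are the newly due locations whose log-likelihood ratio, computed from the scan alone, is at least $\ell$. Visit them in the order of a fixed raster path through the $r$-blocks.
> - At a candidate $y$, fixate $y$. Let $\Sigma_m$ be the log-likelihood ratio of the first $m$ fresh observations of coordinate $y$. If $\Sigma_m\ge b$, stop and declare $y$. Otherwise leave $y$ as soon as $\Sigma_m<mh_0/2-c$.
> - When no candidate remains, resume the scan. The pass *fails* if it ends without a declaration.

Let $t_x$ be the cost of the scan up to the time at which $x$ is due, with $t_x=t$ if $x$ is never due.

**Proposition 2.** *Put $\eta=V(1+\delta)/(\delta^2\ell)+2V/c$. Under $P_x$, a pass makes a wrong declaration with probability at most $Me^{-b}$. If $x$ is due at some time, the pass fails with probability at most $\eta$. Its expected cost is at most*
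$$t_x+\eta t+O(kS(r))+\frac{(2c+2)Me^{-\ell}+b+V}{h_0},\tag{1}$$
*where the implied constant depends only on $d$.*

See Appendix C.

*3) Order optimality for arbitrary maps.* With $r$ ranging over integers, define
$$\Psi=\min_{1\le r\le n}\Big\{S(r)+\frac{M\log(2r)}{\Omega(r)}\Big\}+\frac{M}{\Omega(1)}\log\frac{2\Omega(1)}{h_0}+\frac{\log(1/\alpha)}{h_0}.\tag{2}$$

**Theorem 3.** *Assume (I)–(III). For all $n\ge2$ and $0<\alpha\le1/4$,*
$$T^*(n,\alpha)+g(n)\asymp\Psi,$$
*with constants depending only on $d$ and $V$. Repeated passes of Scan and Check give a policy in $\Pi(\alpha)$ with $E_x[C(\tau)]\lesssim\Psi$ for every $x$.*

See Appendix D. The first term of (2) balances travel against peripheral vision. The second is a price paid even when saccades are free. The third pays for confirmation.

*4) Asymptotic optimality.* We now take $h(u)\sim\kappa u^{-\gamma}$. Let $Q=[0,1]^d$. For a step function $p:[0,\infty)\to Q$, with finitely many steps on bounded intervals, put
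$$t_p(v)=\inf\Big\{s:\int_0^s|v-p(s')|^{-\gamma}ds'\ge1\Big\},\qquad K=\inf_p\int_Qt_p(v)\,dv.$$
We always have $t_p\le d^{\gamma/2}$. If $\gamma<d$, the set $\{t_p\le s\}$ has volume at most $s\max_{q\in Q}\int_Q|v-q|^{-\gamma}dv$, so $K>0$.

Let $\omega$ be the surface area of the unit sphere in $\mathbb R^d$. Define
$$F_n=\begin{cases}\dfrac{(d-\gamma)K}{\kappa}\,n^\gamma\log n,&\gamma<d,\\[3mm]\dfrac{n^d\log\log n}{2\kappa\omega\log n},&\gamma=d.\end{cases}$$

**Theorem 4.** *Fix $d$, the observation laws and $g$, satisfying (I)–(III). Suppose that $h(u)\sim\kappa u^{-\gamma}$ and $1+g(u)\asymp u^\beta$ as $u\to\infty$, where $\kappa,\gamma>0$ and $0\le\beta\le1$. Let $n\to\infty$ and $\alpha=\alpha_n\to0$.*

*(a) If $\beta\le\gamma\le d$ and $\beta<d$, then*
$$T^*(n,\alpha)\sim\frac{d}{d-\beta}\,F_n+\frac{\log(1/\alpha)}{h_0}.$$

*(b) If $\gamma<\beta$ and $\log(1/\alpha)=o(\log n)$, then*
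$$T^*(n,\alpha)\sim\frac d\kappa\,n^\gamma\log n\;\min_{q\in Q}\int_Q|v-q|^\gamma dv,$$
*and a policy that never moves attains this.*

*(c) If $\gamma>d$, then $T^*(n,\alpha)\asymp n^d+\log(1/\alpha)$.*

**Corollary 5.** *In case (a), suppose that $\log(1/\alpha)=o(F_n)$. The ratio of the optimal cost to the optimal cost with $g=0$ tends to $d/(d-\beta)$. The optimal cost is attained asymptotically by policies whose expected switching cost is $o(F_n)$.*

Both statements are proved in Appendix E.

### C. Discussion

The factor $d/(d-\beta)$ has a simple reading. In case (a), the scan needs time of order $M/\Omega(1)$ for each nat that it gives the target. In that time the eye can visit every $r$-block only if $r^{d-\beta}\gtrsim\Omega(1)$. Peripheral vision must therefore thin the candidates to about one per block, which takes
$$d\log r\approx\frac{d}{d-\beta}\log\Omega(1)$$
nats. The observer avoids paying for saccades by looking for longer.

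The case $\gamma=d$ is a sensor that gathers equal information from every octave of eccentricity. In the plane, take $g(u)=g_0+g_1u$ for $u>0$. The search term is then
$$\frac{n^2\log\log n}{4\pi\kappa\log n}$$
if $g_1=0$, and twice this for every $g_1>0$.

Our results allow $h$ to vanish beyond some distance. Such maps can violate Assumption (IIb) of [1], which asks that each of Chernoff's mixed actions distinguish every pair of hypotheses. It was conjectured in [1] that *Procedure A* needs no such assumption. Nitinawarat et al. [16] had removed the need for it by adding forced exploration. The unmodified procedure can be handled as follows.

Consider any ASHT problem with $M$ hypotheses, finitely many actions, densities $q_i^a$ and log-likelihood ratios $Z_{ij}(m)$. Let $\lambda_i$ attain
$$D_i=\max_\lambda\min_{j\ne i}\sum_a\lambda(a)D(q_i^a\Vert q_j^a).$$
*Procedure A* draws the next action from $\lambda_\theta$, where $\theta$ is a current maximum likelihood hypothesis. It stops when $\min_{j\ne\theta}Z_{\theta j}\ge\log((M-1)L)$, and its error probability is at most $1/L$.

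**Proposition 6.** *Suppose that the one-step log-likelihood ratios have finite second moments, and that each pair of hypotheses is distinguished by some action. Then Procedure A satisfies $\limsup_{L\to\infty}E_i[\tau]/\log L\le1/D_i$ for every $i$.*

This matches Chernoff's lower bound [1, Prop. 1]. See Appendix F.

## III. Conclusion

On large displays, switching costs can change the leading term of the optimal cost. For power-law visibility in the range of Theorem 4(a), they multiply the search term by exactly $d/(d-\beta)$. We have not determined the leading constant for $\gamma>d$, a closed form for $K$, or the sharp behaviour when $\beta=\gamma=d=1$. Nonuniform priors and spatially correlated noise also remain open.

## Appendix

We use the following standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ reaches $z$ with probability at most $1/z$.
- *Lorden's bound* [17]. A random walk with i.i.d. steps $X$ of mean $\mu>0$ reaches $b>0$ in expected time at most $b/\mu+E[X^2]/\mu^2$.
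- *The Hájek–Rényi inequality* [18]. Let $X_m$ be a centred random walk with step variance $v$, and let $c_m>0$ be nondecreasing. Then $P(|X_m|\ge c_m\text{ for some }m)\le\sum_mv/c_m^2$.
- *Change of measure* [19, Lemma 1]. The expected sum of the one-step relative entropies up to $\tau$ is at least the binary relative entropy between the two probabilities of any event determined at $\tau$.

Apply the last fact to $\{\hat H=x\}$ and use (I). For a policy in $\Pi(\alpha)$ with $\alpha\le1/4$, and for $y\ne x$, we get
$$(1-2\alpha)\log\frac{1-\alpha}{\alpha}\le E_x\big[I_x(\tau)+VI_y(\tau)\big].\tag{3}$$

### A. Two geometric lemmas

**Lemma 7.** *Let $\varphi\ge0$ be nonincreasing, $\lambda>0$ and $a\in\Lambda$. Then*
$$\sum_{y\in\Lambda}\varphi(\lambda|y-a|)\asymp\sum_{y\in\Lambda}\varphi(|y-o|),$$
*with constants depending only on $d$ and $\lambda$.*

*Proof.* A nonempty open or closed ball of radius $u$ about a point of $\Lambda$ contains $\asymp\min\{n,1+u\}^d$ points of $\Lambda$. Apply this to each level set of $\varphi$, and integrate over the level. ∎

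Fix a sequence $\mathbf a$, a budget $t$ and a radius $R\ge\rho$. Call a $\rho$-block *near* if it is at distance less than $R$ from some $a_m$ with $C(m)\le t$. Otherwise call it *far*.

**Lemma 8.** *The near blocks contain at most a fraction $c_d\big((R/n)^d+t/S(R)\big)$ of $\Lambda$, where $c_d$ depends only on $d$.*

*Proof.* Mark $a_1$. Then repeatedly mark the next fixation that is at distance at least $R$ from the last mark. By subadditivity, consecutive marks differ in cost by at least $1+g(R)$. So there are at most $1+t/(1+g(R))$ marks within the budget. Every near block lies within distance $(2+2\sqrt d)R$ of one of these marks, and each such ball has $O(R^d)$ points. ∎

### B. Proof of Proposition 1

Continue the policy after $\tau$ by repeating its last fixation. Let $\mathcal F_m$ be generated by the policy's random seed and the first $m$ observations, so that $A_{m+1}$ is $\mathcal F_m$-measurable. Put $\sigma_x=\inf\{m:L_x(m)>e^\ell\}$.

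*Step 1: early decisions are rare.* By change of measure,
$$P_x(\hat H=x,\ \tau<\sigma_x)\le e^\ell P_0(\tau<\infty,\ \hat H=x).$$
Averaging over $x$ and adding the error probability gives
$$P(\tau<\sigma)\le\alpha+e^\ell/M.\tag{4}$$

*Step 2: evidence requires information.* Under $P_x$, the process $\log L_x-I_x$ is a martingale. By (I), its predictable quadratic variation is at most $VI_x$. Stop it just before $I_x$ exceeds $J$, which is possible because $I_x$ is predictable. Kolmogorov's inequality gives
$$P\big(\sigma<\infty,\ I_H(\sigma)\le J\big)\le\frac{VJ}{(\ell-J)^2}.\tag{5}$$

*Step 3: block averages of truncated likelihood ratios.* Under $P_0$, the process
$$Y_x(m)=L_x(m)\mathbf 1\{\sigma_x>m\}$$
is a supermartingale with values in $[0,e^\ell]$, and $Y_x(0)=1$. Let $\xi_x(m)=Y_x(m)-E_0[Y_x(m)\mid\mathcal F_{m-1}]$.

The quadratic $\psi(y)=y(2e^\ell-y)$ is nonnegative and increasing on $[0,e^\ell]$. Hence
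$$E_0[\psi(Y_x(m))\mid\mathcal F_{m-1}]\le\psi(Y_x(m-1))-E_0[\xi_x(m)^2\mid\mathcal F_{m-1}].$$
Summing over $m$ gives $\sum_mE_0[\xi_x(m)^2]\le2e^\ell$.

Given $\mathcal F_{m-1}$, the variables $\xi_x(m)$ depend on different coordinates of the observation, so they are independent. For a block $B$, the martingale
$$N_B(m)=\frac1{|B|}\sum_{x\in B}\sum_{s\le m}\xi_x(s)$$
therefore satisfies
$$E_0[N_B(m)^2]\le\frac{2e^\ell}{\rho^d},\qquad\frac1{|B|}\sum_{x\in B}Y_x(m)\le1+N_B(m).$$

Let $\nu$ be a stopping time that is either infinite or bounded by a given constant. Change of measure and Cauchy–Schwarz give
$$\begin{aligned}\frac1{|B|}\sum_{x\in B}P_x(\nu<\sigma_x)&=E_0\Big[\frac1{|B|}\sum_{x\in B}Y_x(\nu);\ \nu<\infty\Big]\\&\le P_0(\nu<\infty)+\Big(\frac{2e^\ell}{\rho^d}\Big)^{1/2}.\end{aligned}\tag{6}$$

*Step 4: conclusion.* Fix $t'\le t$. Let $\nu_B$ be the first $m\ge0$ such that $A_1,\dots,A_{m+1}$ cost at most $t'$ and give $B$ an exposure greater than $J$. This is a stopping time, and it is at most $t'$ when finite. Also $\{\nu_B<\infty\}=\{\theta_B(\mathbf A)\le t'\}$, where $\mathbf A=(A_1,A_2,\dots)$.

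If $H\in B$, $C(\sigma)\le t'$ and $I_H(\sigma)>J$, then $\nu_B<\sigma$. Combining (4), (5) and (6), we obtain
$$P\big(C(\sigma\wedge\tau)\le t'\big)\le\sum_B\frac{|B|}MP_0\big(\theta_B(\mathbf A)\le t'\big)+\varepsilon.$$
Take complements and integrate over $t'\in[0,t]$. This gives
$$E[C(\sigma\wedge\tau)]\ge E_0\Big[\sum_B\frac{|B|}M\min\{\theta_B(\mathbf A),t\}\Big]-t\varepsilon.$$
The expression in brackets is at least $W(\rho,J,t)$ on every path. ∎

### C. Proof of Proposition 2

Work under $P_x$, and generate all the scan observations in advance.

*Other locations.* By Markov's inequality, each $y\ne x$ becomes a candidate with probability at most $e^{-\ell}$. In a check of $y$, the process $e^{\Sigma_m}$ is a martingale of mean one. So $y$ is declared with probability at most $e^{-b}$. The check continues past sample $m$ with probability at most $e^{c-mh_0/2}$. Its expected length is therefore at most $1+(2c+2)/h_0$.

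*The target.* Suppose that $x$ is due with information $I\ge(1+\delta)\ell$. By Chebyshev's inequality, it fails to be a candidate with probability at most
$$\frac{VI}{(I-\ell)^2}\le\frac{V(1+\delta)}{\delta^2\ell}.$$
By the Hájek–Rényi inequality, a check of $x$ is abandoned with probability at most
$$\sum_{m\ge1}\frac{Vh_0}{(c+mh_0/2)^2}\le\frac{2V}c.$$
Thus, with probability at least $1-\eta$, the pass ends in a declaration before the scan goes beyond cost $t_x$. Whether or not $x$ is ever due, the expected scan cost is at most $t_x+\eta t$. By Lorden's bound, the check of $x$ has expected length at most $(b+V)/h_0$.

*Travel.* The raster path has at most $(n/r)^d$ blocks, and consecutive blocks are adjacent. By subadditivity, visiting $j$ candidates and returning to the scan costs $O\big(((n/r)^d+j)g(r)\big)$. The expected number of candidates in the whole pass is at most $1+Me^{-\ell}\le2(n/r)^d$. The $k$ detours therefore cost $O(kS(r))$ in expectation.

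Adding these bounds, and using $Me^{-\ell}\le S(r)$, gives (1). ∎

### D. Proof of Theorem 3

*Upper bound.* Let $r$ attain the minimum in (2). Set
$$\ell=\log\big(r^d+\Omega(r)/h_0\big)+8V,\qquad\delta=1,\qquad c=8V,\qquad b=\log(2M/\alpha).$$
Then $\eta\le1/2$.

Let $s=\max\{1,\lfloor r/(8\sqrt d)\rfloor\}$. Then $s\asymp r$, and the $s$-blocks have diameter at most $(r-1)/2$. Choose one point in each $s$-block. If $a$ is the point chosen in the block of $y$, then
$$|x-a|\le\max\{2|x-y|,\,r-1\}.$$
By Lemma 7, one sample at each chosen point gives every $x$ information $\gtrsim\Omega(r)/r^d$.

Scan these points in raster order, as a single segment. Stay at each for $\lceil c'r^d\ell/\Omega(r)\rceil$ samples, where $c'$ is a large constant. Every location is then due, and $t\lesssim S(r)+M\ell/\Omega(r)$.

Repeat independent passes until one makes a declaration. The expected number of passes is at most $2$. The error probability is therefore at most $2Me^{-b}=\alpha$. Moving between passes costs $O(S(r))$. By (1), for every $x$,
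$$E_x[C(\tau)]\lesssim S(r)+\frac{M\ell}{\Omega(r)}+\frac{\log(2M/\alpha)}{h_0}.$$

It remains to compare this with $\Psi$. If $\Omega(r)\le r^dh_0$, then $\ell\lesssim\log(2r)$. Otherwise
$$\Omega(r)\le\Omega(1)\le\Omega(r)+r^dh_0\le2\Omega(r),$$
and $M\ell/\Omega(r)$ is at most a constant times the second term of (2). That term is also at least $\log(2M)/h_0$. Indeed, $u=\Omega(1)/h_0$ lies in $[1,M]$, where $\log(2u)/u\ge\log(2M)/M$. Since $g(n)\le S(r)$, the upper bound follows.

*Lower bound.* Let a policy in $\Pi(\alpha)$ have expected cost $T<\infty$. Then $T\ge1$, and (3) gives $T\gtrsim\log(1/\alpha)/h_0$.

For a block side $\rho$, take $\ell=\frac d2\log\rho$ and $J=\ell/2$. Choose an integer $\rho_0=\rho_0(d,V)\ge2$ such that $c_d\rho_0^{-d}\le1/8$, and such that $\varepsilon\le3/8$ whenever $\rho_0\le\rho\le n$. If $n<\rho_0^2$, the choice $r=1$ gives $\Psi\lesssim1+g(n)+\log(1/\alpha)/h_0$, and we are done. So assume $n\ge\rho_0^2$.

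Put $t=8T$. For $\rho_0\le\rho\le n$, Proposition 1 gives $W(\rho,J,t)\le t/2$. Hence there is a sequence $\mathbf a$ for which
$$\text{the blocks with }\theta_B\le t\text{ contain at least half of }\Lambda.\tag{7}$$
At most $t$ fixations fit within this budget. Also, if $B$ is at distance at least $\rho$ from a point $a$, then
$$|y-a|\le(1+2\sqrt d)\operatorname{dist}(a,B)\quad\text{for all }y\in B.\tag{8}$$

First, (8) and Lemma 7 give, for every $a$,
$$\sum_B|B|\max_{x\in B}h(|x-a|)\lesssim\Omega(1)+\rho^dh_0.$$
With (7), this yields $MJ\lesssim t(\Omega(1)+\rho^dh_0)$. Taking $\rho=\max\{\rho_0,\lfloor(\Omega(1)/h_0)^{1/d}\rfloor\}$, which is at most $n$, we obtain
$$T\gtrsim\frac M{\Omega(1)}\log\frac{2\Omega(1)}{h_0}.\tag{9}$$

Second, take an integer $R\in[\rho_0,n/\rho_0]$ and put $\rho=R$. Suppose that $t\le S(R)/(8c_d)$. By Lemma 8, the near blocks contain at most a quarter of $\Lambda$. By (7), the far blocks with $\theta_B\le t$ then contain at least a quarter. By (8) and Lemma 7, each fixation $a$ within the budget satisfies
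$$\sum_{B\text{ far}}|B|\max_{x\in B}h(|x-a|)\lesssim\Omega(R+1).$$
Hence $MJ\lesssim t\,\Omega(R+1)$. Write $X(r)=M\log(2r)/\Omega(r)$. We have shown that, for some $c_1=c_1(d,V)>0$,
$$T\ge c_1\min\{S(R),\,X(R+1)\}\quad\text{for all integers }R\in[\rho_0,n/\rho_0].\tag{10}$$

If $T\ge c_1S(\rho_0)$, then $S(1)+X(1)\lesssim T$ by (9). Otherwise let $R$ be the largest integer in this range with $T<c_1S(R)$, and put $r=R+1$. By (10), $X(r)\lesssim T$. If $r\le n/\rho_0$, then $S(r)\lesssim T$ by the maximality of $R$. If $r>n/\rho_0$, then $S(r)\lesssim1+g(n)$. In every case the first term of (2) is $\lesssim T+g(n)$. ∎

### E. Proof of Theorem 4 and Corollary 5

For part (a), define $r$ and $U$ by
$$r=\big\lfloor n^{(d-\gamma)/(d-\beta)}\big\rfloor,\qquad U=\frac{Kn^\gamma}\kappa\qquad\text{if }\gamma<d,$$
$$r=\big\lfloor(\log n)^{1/(d-\beta)}\big\rfloor,\qquad U=\frac M{2\kappa\omega\log n}\qquad\text{if }\gamma=d.$$
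In both cases $r\le n$ for large $n$, $r\to\infty$, and
$$\frac d{d-\beta}F_n\sim Ud\log r,\qquad U\asymp S(r),\qquad\Omega(r)\asymp\Omega(1)\asymp r^{d-\beta}.\tag{11}$$
Fix a small $\delta>0$. The *cell* of a location $x$ is $x-[0,1)^d$. The cells tile $(0,n]^d$.

*1) Lower bound in (a): the search term.* Apply Proposition 1 with
$$\rho=\lceil r^{1-2\delta}\rceil,\qquad\ell=(1-3\delta)d\log r,\qquad J=(1-4\delta)d\log r.$$
Then $\varepsilon\to0$. Put
$$\lambda=\frac{Jn^\gamma}{(1+\delta)\kappa}\quad\text{if }\gamma<d,\qquad\lambda=\frac{JM}{(1+\delta)\kappa\omega\log n}\quad\text{if }\gamma=d,$$
and take $t=d^{\gamma/2}\lambda\asymp S(r)\log r$.

Use Lemma 8 with $R=\lceil r^{1-\delta}\rceil$. Since $S(R)\asymp S(r)r^{\delta(d-\beta)}$ and $R=o(n)$, the near blocks contain a fraction $o(1)$ of $\Lambda$, uniformly in $\mathbf a$.

Let $B$ be far, let $z$ lie in a cell of $B$, and let $a$ be a fixation within the budget. Since $R\to\infty$ and $\rho/R\to0$, for large $n$ we have
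$$\max_{x\in B}h(|x-a|)\le(1+\delta/2)\kappa|z-a|^{-\gamma}.\tag{12}$$

Suppose that $\gamma<d$, and define the step function $p(s)=a_{\lceil\lambda s\rceil}/n$ for $s>0$. By (12), the exposure of $B$ after $m$ fixations within the budget is at most
$$J\int_0^{m/\lambda}|z/n-p(s)|^{-\gamma}ds.$$
Since $C(m)\ge m$ and $\lambda t_p\le t$, it follows that $\min\{\theta_B,t\}\ge\lambda t_p(z/n)$. Integrating over $z$ gives $W\ge\lambda(K-o(1))$.

Suppose that $\gamma=d$. Integrating (12) over $z$ gives, for large $n$,
$$\sum_{B\text{ far}}|B|\max_{x\in B}h(|x-a|)\le(1+\delta)\kappa\omega\log n.$$
For $t'\le\lambda$, the far blocks with $\theta_B\le t'$ therefore contain at most a fraction $t'/\lambda$ of $\Lambda$. Hence
$$W\ge\int_0^\lambda\big(1-t'/\lambda-o(1)\big)dt'=\lambda\big(\tfrac12-o(1)\big).$$

In both cases Proposition 1 yields
$$E[C(\sigma\wedge\tau)]\ge(1-o(1))\frac{1-4\delta}{1+\delta}\,Ud\log r.\tag{13}$$

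*2) Lower bound in (a): the confirmation term.* We may assume $E[\tau]<\infty$. Put $\sigma'=\sigma\wedge\tau$ and $\bar I=E[I_H(\sigma')]$.

The value $\log L_H(\sigma')$ is at most $\ell$ plus its last increment. That increment is at most the square root of the sum of all the squared increments. Wald's identity and (I) therefore give $\bar I\le\ell+(V\bar I)^{1/2}$. Hence $\bar I\le2\ell+V$.

Average (3) over $y\ne x$ and then over $x$. Since $\max_aM^{-1}\sum_yh(|y-a|)\to0$, we get
$$(1-o(1))\log(1/\alpha)\le2\ell+V+h_0E[\tau-\sigma']+o(1)E[\tau].$$
Now $C(\tau)\ge C(\sigma')+(\tau-\sigma')$, and $\ell=o(U\log r)$. Combine these with (13), and let $\delta\downarrow0$. This proves the lower bound.

*3) Upper bound in (a).* Now set
$$\ell=d\log r,\qquad c=\sqrt\ell,\qquad b=\log(2M/\alpha),$$
so that $\eta\to0$. We construct below a scan with the following properties.

- The number $k$ of segments does not depend on $n$.
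- Its cost is $t=O(U\ell)$, and its switching cost is $o(U\ell)$.
- All but $o(M)$ locations are due at some time.
- $M^{-1}\sum_xt_x\le(1+O(\delta)+o(1))U\ell$.

Run one pass with this scan. If it fails, run the policy of Theorem 3 with tolerance $\alpha/2$. The total error probability is at most $\alpha$ under every hypothesis.

The pass fails with $P$-probability $o(1)$. By (11) and Theorem 3, the fallback then costs $O(U\ell+\log(1/\alpha))$ in expectation under every hypothesis. In (1), the terms $\eta t$, $kS(r)$, $cMe^{-\ell}$ and $\log M$ are all $o(U\ell)$. The total expected cost is thus at most
$$(1+O(\delta)+o(1))U\ell+(1+o(1))\frac{\log(1/\alpha)}{h_0}.$$
Letting $\delta\downarrow0$ proves (a), once the scans are constructed.

*The scan for $\gamma<d$.* Choose $p$ with $\int_Qt_p\le K+\delta$. Cut $[0,d^{\gamma/2}]$ into $k$ intervals, of lengths $\Delta_j\le\delta$, on which $p$ takes constant values $p_j$. Put $\lambda'=(1+2\delta)\ell n^\gamma/\kappa$. Segment $j$ takes $\lceil\lambda'\Delta_j\rceil$ samples at a location $a_j$ nearest to $np_j$. The switching cost is $O(kn^\beta)$, which is $o(U\ell)$ because $\beta\le\gamma$.

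Let $z$ lie in the cell of $x$, at distance at least $\sqrt n$ from every $np_j$. This excludes a fraction $o(1)$ of the volume. Then
$$h(|x-a_j|)\ge(1-o(1))\kappa n^{-\gamma}|z/n-p_j|^{-\gamma}.$$
So $x$ is due by the end of the segment whose interval contains $t_p(z/n)$. Hence
$$t_x\le\lambda'\big(t_p(z/n)+\delta+o(1)\big).$$
The average of $t_x$ is therefore at most $\lambda'(K+2\delta+o(1))$, as required.

*The scan for $\gamma=d$.* Cut $\Lambda$ into $k=\lceil1/\delta\rceil^d$ nearly equal cubes, and put $s=\lceil n^\delta\rceil$. Segment $j$ visits the points of $s\mathbb Z^d$ in cube $j$ in raster order. At each point it takes
$$m=\Big\lceil\frac{(1+2\delta)\ell s^d}{(1-\delta)\kappa\omega\log n}\Big\rceil$$
samples. The switching cost is $O(S(s)+kn^\beta)$, which is $o(U)$ because $\beta<d$.

All but $o(M)$ locations are at distance at least $n/\log n$ from the boundary of their cube. Comparing the sum over $s\mathbb Z^d$ with an integral, such a location receives from its own segment information at least
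$$(1-o(1))\,m\,\kappa\omega s^{-d}\log\frac n{s\log n}=(1+2\delta-o(1))\ell.$$
So it is due by the end of that segment. Each segment costs $(1+O(\delta)+o(1))2U\ell/k$, and the mean segment index of a location is $(k+1)/2+o(1)$. This gives the required bound on the average of $t_x$.

*4) Corollary 5.* The ratio follows by applying (a) to $g$ and to the zero cost, for which $\beta=0$. For each fixed $\delta$, the policy above has expected switching cost $o(U\ell+\log(1/\alpha))$. Letting $\delta$ tend to zero sufficiently slowly gives the second claim.

*5) Part (b).* For the upper bound, fixate a location $a$ nearest to $nq$, where $q$ attains the minimum. Stop when some $L_x$ reaches $M/\alpha$, and declare that $x$. By Ville's inequality, the error probability is at most $\alpha$. By Lorden's bound,
$$E_x[\tau]\le\frac{\log(M/\alpha)+V}{h(|x-a|)}.$$
Averaging over $x$ gives the claimed expression.

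For the lower bound, take a small $\delta$ with $(1-\delta)\beta>\gamma$. Apply Proposition 1 with
$$\rho=\lceil n^{1-\delta}\rceil,\quad\ell=(1-2\delta)d\log n,\quad J=(1-3\delta)d\log n,\quad t=\frac{J(\sqrt d\,n)^\gamma}\kappa.$$
Then $\varepsilon\to0$, and $t<g(\rho)$ for large $n$. So all fixations within the budget lie within distance $\rho$ of $a_1$.

The blocks at distance at least $n/\log n$ from $a_1$ contain all but $o(M)$ locations. For such a block $B$ and any $z$ in its cells,
$$\min\{\theta_B,t\}\ge(1-o(1))J|z-a_1|^\gamma/\kappa.$$
Integrate over $z$, minimize over $a_1$, and let $\delta\downarrow0$.

*6) Part (c).* Here $\Omega(1)\asymp1$. The upper bound is Theorem 3 with $r=1$ in (2). The lower bound follows from (3) and (9). ∎

### F. Proof of Proposition 6

Work under $P_i$, and let the procedure run without stopping. Let $\theta(m)$ be its maximum likelihood hypothesis at time $m$.

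Fix $k\ne i$. Since $D_k>0$, the law $\lambda_k$ gives positive weight to an action that distinguishes $k$ from $i$. Hence
$$b_k=\sum_a\lambda_k(a)\int\sqrt{q_i^aq_k^a}<1.$$
Let $N_k(m)$ count the times before $m$ at which $\theta=k$. Then $e^{Z_{ki}(m)/2}b_k^{-N_k(m)}$ is a nonnegative supermartingale. Moreover, $Z_{ki}(m)\ge0$ whenever $\theta(m)=k$. Ville's inequality gives $P_i(N_k(\infty)>j)\le b_k^j$ for every $j$.

The total number $N$ of steps taken with $\theta\ne i$ therefore has finite mean. So does the sum $Y$, over those steps and over $j\ne i$, of the absolute increments of $Z_{ij}$.

The remaining steps can be read from an i.i.d. sequence with action law $\lambda_i$. Let $G_j(m)$ be the log-likelihood ratio of $i$ to $j$ from its first $m$ terms. This random walk has drift at least $D_i$ and finite variance. A random walk with negative drift and finite variance has an integrable supremum [20]. So, for $0<\epsilon<D_i$, the variable
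$$\xi=\max_{j\ne i}\sup_{m\ge0}\big((D_i-\epsilon)m-G_j(m)\big)$$
has finite mean.

For all $m$ and all $j\ne i$ we have $Z_{ij}(m)\ge(D_i-\epsilon)(m-N)-\xi-Y$. Hence, for $L>1$,
$$\tau\le N+1+\frac{\log((M-1)L)+\xi+Y}{D_i-\epsilon}.$$
Take expectations, let $L\to\infty$, and then let $\epsilon\downarrow0$. ∎
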